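\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage{float}
\usepackage{hyperref}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\all}{\mathrm{all}}

\title{Tracking a Moving Eigenspace with Rolling Covariance Estimators:\\
Exact Speed Limits and the Price of a Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rolling covariance matrix is the usual device for following a dominant
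eigenspace through time. We determine how much is lost by relying on it.
Returns are independent centered Gaussian vectors in dimension $N\to\infty$ with
covariance $I+\Delta P_t$, where $P_t$ is a moving projector of fixed rank $K$.
The sample length is proportional to $N$, the model parameters are known, and
tracking means keeping a nonvanishing overlap with the path.
Under the movement bound $\|P_t-P_{t-1}\|_F\le\sqrt{2K}\,\omega/N$, the critical
speed $\omega$ for estimators computed from one equally weighted window, with or
without shrinkage, is
$\Delta^2\max_{0<\alpha\le\pi}(\alpha+\sin\alpha)^2/(4\alpha)\approx1.069\,\Delta^2$.
For unrestricted estimators it is $6\pi\Delta^2/(5\sqrt5)\approx1.686\,\Delta^2$,
and a spectral method attains it.
Reweighting the window cannot close the gap. For every stationary Gaussian
motion of the loadings, all functions of one covariance matrix with bounded,
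nondegenerate, deterministic positive weights fail beyond the fraction
$4/(3\sqrt3)$ of the critical speed. This constant comes from the sharp Young
inequality and is attained. Under a long-memory motion every positive eigengap
can be tracked, although all such windows fail at small gaps.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Covariance matrices are estimated on rolling windows because the factor
structure of returns is believed to move. A short window contains too few
observations to separate the factors from noise, and a long window averages over
positions they have already left. When the dimension is comparable to the window
length, it can happen that no length works. The reported eigenspace is then
orthogonal to the true one, even though the population eigengap stays open.

\citet{Koman2026} builds a monitor on the top-$K$ projector of a rolling, possibly
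shrunk, covariance matrix. Its target is the latent movement
$D_{K,t}=\|P_t-P_{t-1}\|_F$ of the population projector. That paper observes that
order-preserving shrinkage leaves the projector unchanged and that its
perturbation band saturates at the trivial value $\sqrt{2K}$ in the proportional
regime. It also derives an approximate fixed-dimension frontier for detecting a
single rotation. We ask how far the projector estimate underneath the monitor
can be improved when the rotation continues. How large may $D_{K,t}$ be before a
window loses the eigenspace, and is the eigenspace then lost to every method?

We answer both questions for Gaussian returns with $K$ equal spikes, eigengap
$\Delta$, unit noise variance, and sample length proportional to $N$. Suppose
$D_{K,t}\le\sqrt{2K}\,\omega/N$. An equally weighted window of the best length
keeps a nonvanishing overlap with every such path up to
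$\omega\approx1.069\,\Delta^2$. No function of its covariance matrix goes
further, and neither does any function of two such matrices at a fixed stride.
The limit for unrestricted estimators is $\omega\approx1.686\,\Delta^2$
(Theorem~\ref{thm:speed}). The tolerable movement can therefore be raised by a
factor of about $1.578$, and by no more.

The loss is not confined to worst-case paths or to equal weights. When the
loadings are stationary Gaussian processes with autocorrelation $\rho$, the
threshold of the best weighted window is set by the $L^{4/3}\to L^4$ norm of
convolution with $\rho$. The unrestricted threshold is set by the $L^2$ norm of
$\rho$ (Theorem~\ref{thm:thresholds}). Young's inequality compares these norms,
and its sharp constant is less than one. Hence a window reaches at most the
fraction $4/(3\sqrt3)\approx0.770$ of the critical speed, whatever $\rho$ may be.
This bound is attained, and for a long-memory $\rho$ the fraction is zero
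(Theorem~\ref{thm:price}).

For a fixed eigenspace the threshold $\Delta^2=N/M$ at window length $M$ is
classical \citep{BBP2005,Paul2007}, and sample eigenvectors are optimal at the
level of thresholds \citep{Perry2018}. Under bounded drift,
\citet{Bienstock2022} obtain the minimax error up to constants and logarithms,
with a matching block power method. Their bounds give the order of the tolerable
drift, but cannot separate methods whose thresholds differ by a constant. Exact
thresholds are known for a finite number of correlated views of a spike
\citep{Li2025,DuHuLepsveridze2026,YangSenLu2026}. Our unrestricted threshold for
stationary motion is a continuum form of theirs and serves as a benchmark. The
contributions here are the barrier for arbitrary functions of a window, the
sharp comparison constants, and the worst-case speed limits.

Section~\ref{sec:setting} states the model. Section~\ref{sec:barrier} gives the
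barrier for windows and Section~\ref{sec:kernel} an estimator that passes it.
Sections~\ref{sec:stationary} and~\ref{sec:speed} treat stationary and worst-case
motion, and Section~\ref{sec:discussion} discusses limitations. The longer proofs
are in Appendix~\ref{app:proofs}.

\section{Setting and notation}
\label{sec:setting}

Fix $K\ge1$ and $\Delta>0$, and let $N\to\infty$ with $M/N\to\tau\in(0,\infty)$.
A \emph{path} is a sequence of projectors $P_t=V_tV_t^\top$, $1\le t\le M$, where
$V_t\in\R^{N\times K}$ has orthonormal columns. Given the path, we observe
\begin{equation}
  r_t=x_t+z_t,\qquad x_t=\sqrt\Delta\,V_tf_t,
  \label{eq:model}
\end{equation}
with independent $f_t\sim N(0,I_K)$ and $z_t\sim N(0,I_N)$. Thus
$\Sigma_t=I+\Delta P_t$, and $\Delta$ is the eigengap at the cut $K$. The
$N\times M$ matrices with columns $r_t,x_t,z_t$ are $R,X,Z$. Positive constants
$c,C$ do not depend on $N$ or on the path.

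\paragraph{Motion.}
The class $\mathcal P(\omega)$ consists of all deterministic paths with
\[
  D_{K,t}=\|P_t-P_{t-1}\|_F\le\sqrt{2K}\,\omega/N\qquad\text{for every }t .
\]
To first order, $\omega/N$ bounds the root-mean-square principal angle between
consecutive dates. In \emph{stationary motion}, $P_t$ projects onto the columns
of $B(t/N)\in\R^{N\times K}$. The entries of $B$ are independent centered
stationary Gaussian processes with continuous sample paths, unit variance, and
autocorrelation $\rho$. We write $\rho_{ts}=\rho((t-s)/N)$.

\paragraph{Estimators.}
An estimator is a rank-$K$ projector $\widehat P$ computed from $R$, possibly with
independent randomization. It may depend on $\Delta$ and on $\omega$ or $\rho$,
and the deterministic choice of $\tau$ is part of it. A \emph{window estimator}
depends on the data only through
\[
  S=\frac1N\sum_{t=1}^M w_t\,r_tr_t^\top .
\]
The weights are deterministic, satisfy $0<w_t\le C$, and are nondegenerate in
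the sense that their empirical distribution converges to a law $\nu$ with
$\nu(\{0\})=0$. The window is \emph{flat} if the weights are equal. The top-$K$
projector of any shrinkage map $\mathcal A(S)$ is a window estimator.

\paragraph{Overlap.}
We measure performance by
\[
  \mathcal O=\frac1M\sum_{t=1}^M\E\tr(\widehat PP_t).
\]
A class of estimators \emph{tracks} if some member has $\liminf\mathcal O>0$. It is
\emph{blind} if every member has $\mathcal O\to0$. On $\mathcal P(\omega)$ both
definitions refer to the infimum of $\mathcal O$ over paths. Paths in both motion
models are asymptotically equicontinuous in $t/N$, so $\mathcal O\to0$ forces the
overlap to vanish at every date. Since
$\|\widehat P-P_t\|_F^2=2K-2\tr(\widehat PP_t)$, the error then tends to its
largest possible value $\sqrt{2K}$.

\subsection{Kernels on dates}

A \emph{kernel} is a positive semidefinite $M\times M$ matrix
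$k=(\psi_t^\top\psi_s)$. We attach to it a noise level and a signal level,
\begin{equation}
  \mathcal N(k)=\bigl\|(k_{ts}^2/N)\bigr\|_{\op},\qquad
  \Lambda(k)=\Bigl\|\frac1N\sum_t\psi_t\psi_t^\top\otimes P_t\Bigr\|_{\op}
  =\bigl\|(k_{ts}V_t^\top V_s/N)\bigr\|_{\op}.
  \label{eq:levels}
\end{equation}
The last matrix has $K\times K$ blocks, and the equality is
$\|AA^\top\|_{\op}=\|A^\top A\|_{\op}$. For a sequence $h_t\ge0$, the rank-one
kernel $k^h_{ts}=\sqrt{h_th_s}$ has $\mathcal N(k^h)=N^{-1}\sum_th_t^2$ and
$\Lambda(k^h)=\|N^{-1}\sum_th_tP_t\|_{\op}$.

\begin{lemma}[Realized signal level]
\label{lem:signal}
If $\max_tk_{tt}\le C$, then uniformly over paths
$\|(k_{ts}x_t^\top x_s/N)\|_{\op}=\Delta\Lambda(k)+O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
The left side is the norm of $N^{-1}\sum_t\psi_t\psi_t^\top\otimes x_tx_t^\top$.
Given the path, the summands are independent with bounded second moments in
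Frobenius norm. The expected squared Frobenius distance from the mean is
therefore $O(M/N^2)$.
\end{proof}

\begin{lemma}[Geometry of stationary paths]
\label{lem:paths}
Under stationary motion take $V=B(B^\top B)^{-1/2}$. Uniformly over dates,
$B^\top B/N\to_pI_K$ and $V_t^\top V_s-\rho_{ts}I_K\to_p0$. Uniformly over kernels
with $N^{-1}\sum_tk_{tt}\le C$,
\begin{equation}
  \Lambda(k)=\bigl\|(k_{ts}\rho_{ts}/N)\bigr\|_{\op}+o_p(1).
  \label{eq:stat-signal}
\end{equation}
If the spectral measure of $\rho$ has compact support and second moment
$\omega_1^2<\omega^2$, the path lies in $\mathcal P(\omega)$ with probability
tending to one.
\end{lemma}

\begin{proof}
The supremum of a continuous Gaussian process on a compact interval has a finite
second moment. The law of large numbers in $C([0,\tau+1]^2)$ thus gives
$B(u)^\top B(u')/N\to\rho(u-u')I_K$ uniformly, which proves the first claims. The
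norm of a block matrix is at most the norm of its matrix of block norms, so
$|k_{ts}|\le\sqrt{k_{tt}k_{ss}}$ gives \eqref{eq:stat-signal}. Under the last
assumption $B$ is smooth, and likewise $\|\dot B\|_F^2/N\to K\omega_1^2$
uniformly. Hence
$\|\dot P\|_F^2=2\|(I-P)\dot B(B^\top B)^{-1/2}\|_F^2\le2K\omega_1^2+o_p(1)$.
\end{proof}

\section{A barrier for window estimators}
\label{sec:barrier}

Failure of the leading sample eigenvectors does not by itself rule out a window.
Unequal weights can open gaps inside the spectrum, and an informative eigenvector
could lie in one of them. The next result covers the whole spectrum, and through
it every function of $S$.

\begin{proposition}[Window barrier]
\label{prop:barrier}
Let the path be random, with a law invariant under
$(P_t)\mapsto(OP_tO^\top)$ for all orthogonal $O$. Suppose that for some
$\kappa<1$, with probability tending to one,
\begin{equation}
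  \Delta\Lambda(k^h)\le\kappa
  \quad\text{for all }h\ge0\text{ with }\mathcal N(k^h)\le1.
  \label{eq:subcritical}
\end{equation}
Then every window estimator on these $M$ dates satisfies
$\max_t\E\tr(\widehat PP_t)\to0$. For flat windows it suffices that
\eqref{eq:subcritical} hold for constant $h$.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:barrier} (averaging over the symmetries
of $S$; a resolvent bound at every point of the spectrum).

\begin{corollary}[Two-window monitors]
\label{cor:two}
Assume the flat-window hypothesis of Proposition~\ref{prop:barrier}, and fix a
stride $s$. Every estimator computed from the two flat covariance matrices on
$\{1,\dots,M-s\}$ and $\{s+1,\dots,M\}$ has $\mathcal O\to0$.
\end{corollary}

\begin{proof}
The two matrices are functions of the covariance matrix of the shared block and
of $2s$ further returns. Let $\mathbb Q$ be the law under which these returns are
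replaced by independent $N(0,I)$ vectors. Under $\mathbb Q$ the estimator is a
randomized flat-window estimator. The event $A$ that its realized average overlap
exceeds $\varepsilon$ thus has $\mathbb Q(A)\to0$. The Kullback--Leibler divergence
of the true law from $\mathbb Q$ is at most $sK\Delta$, so data processing gives
$\Prob(A)\le(sK\Delta+\log2)/\log(1/\mathbb Q(A))\to0$.
\end{proof}

\section{Tracking with a kernel of higher rank}
\label{sec:kernel}

Condition \eqref{eq:subcritical} involves only kernels of rank one. Such a kernel
weights each date separately, whereas a general kernel can weight a pair of dates
by their separation. Algorithm~\ref{alg:kernel} turns any kernel into an
estimator, at the cost of a singular value decomposition of polynomial size.

\begin{algorithm}[!ht]
\caption{Kernel estimator of a moving eigenspace.}
\label{alg:kernel}
\hrule\smallskip
\noindent\textbf{Input:} returns $r_1,\dots,r_M$; kernel
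$k_{ts}=\psi_t^\top\psi_s$ with $\psi_t\in\R^d$, $d\le M$.
\smallskip\hrule\smallskip
\begin{enumerate}\setlength{\itemsep}{2pt}
  \item $\Psi\gets I_d+N^{-1}\sum_t\psi_t\psi_t^\top$.
  \item $Y\gets$ the $dN\times M$ matrix with columns
  $[N(1+k_{tt})]^{-1/2}\,(\Psi^{-1/2}\psi_t)\otimes r_t$.
  \item Write a leading unit left singular vector of $Y$ as
  $\sum_je_j\otimes\xi_j$, and set $\Xi\gets(\xi_1,\dots,\xi_d)\in\R^{N\times d}$.
  \item Draw a column of $\Xi$ with probability proportional to its squared norm.
\end{enumerate}
\smallskip\hrule\smallskip
\noindent\textbf{Output:} a rank-$K$ projector $\widehat P$ whose range contains
that column.
\smallskip\hrule
\end{algorithm}

\begin{proposition}[Recovery by a kernel]
\label{prop:kernel}
Let $\max_tk_{tt}\le C$ and $\mathcal N(k)\le\kappa<1$. There is $c>0$ such that,
uniformly over paths with $\Delta\Lambda(k)\ge1$,
\[
  \Prob\Bigl(\frac1M\sum_t\|P_t\Xi\|_F^2\ge c\Bigr)\to1 .
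\]
Consequently Algorithm~\ref{alg:kernel} has $\mathcal O\ge c-o(1)$ on these paths.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:kernel} (comparison with a free
operator, which factors as a square).

For $k=k^h$ the matrix $\Xi$ is the leading eigenvector of $S$ with weights
$w_t=h_t/(1+h_t)$, so $\widehat P$ can be taken to be the ordinary top-$K$
projector. Weights of this form appear in optimally weighted PCA for a fixed
subspace \citep{Hong2023}. For general $k$, the normalization in step~2 is a
Bethe Hessian correction \citep{Saade2014}. Corrections of the same kind underlie
the spectral methods of \citet{Bandeira2024}, \citet{DuHuLepsveridze2026}, and
\citet{YangSenLu2026}.

A monitor needs the eigenspace at the latest date. This can be had without
changing the threshold.

\begin{proposition}[Recovery at the latest date]
\label{prop:latest}
Let $k$ be as in Proposition~\ref{prop:kernel} and let $\varepsilon_0>0$. Suppose
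$\Delta\Lambda(k)\ge1+\varepsilon_0$, either on all of $\mathcal P(\omega)$ or with
probability tending to one under stationary motion. Then a polynomial-time
modification of Algorithm~\ref{alg:kernel} has
$\liminf\E\tr(\widehat PP_M)>0$, uniformly over paths in the first case.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:latest} (power steps on an independent
part of the data).

\begin{proposition}[Barrier for all estimators]
\label{prop:converse}
Under stationary motion with $\Delta^2\int_\R\rho^2<1$, every estimator has
$\mathcal O\to0$.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:converse} (a conditional second moment,
in the manner of \citealp{Perry2018} and \citealp{Banks2018}).

\section{The price of a window under stationary motion}
\label{sec:stationary}

For a real, compactly supported $g$, let
$Q(g)=\iint\rho(u-u')g(u)g(u')\,du\,du'$. Let
$\lambda(\tau)=\sup\{Q(g):g\in L^2[0,\tau],\ \|g\|_2=1\}$, and define
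\[
  \Gamma_{\fl}=\sup_{\tau>0}\frac{\lambda(\tau)^2}{\tau},\qquad
  \Gamma_{\win}=\sup_{\|g\|_{4/3}=1}Q(g)^2,\qquad
  \Gamma_{\all}=\int_\R\rho(u)^2\,du .
\]
These quantities may be infinite.

\begin{theorem}[Three tracking thresholds]
\label{thm:thresholds}
Assume model \eqref{eq:model} with stationary motion. Let $\Gamma$ be
$\Gamma_{\fl}$, $\Gamma_{\win}$, or $\Gamma_{\all}$ for the class of flat-window,
window, or all estimators, respectively. The class tracks if $\Delta^2\Gamma>1$
and is blind if $\Delta^2\Gamma<1$.
\end{theorem}

\begin{proof}
Identify sequences with step functions of $t/N$. By \eqref{eq:stat-signal} and
uniform continuity of $\rho$,
\begin{equation}
  \Lambda(k^h)=\sup_{\|\varphi\|_2=1}Q(\sqrt h\,\varphi)+o_p(1)
  \label{eq:rank-one}
\end{equation}
uniformly over $\|h\|_2\le1$. H\"older's inequality gives
$\|\sqrt h\varphi\|_{4/3}\le\|h\|_2^{1/2}\|\varphi\|_2\le1$, so the supremum is at
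most $\Gamma_{\win}^{1/2}$. For constant $h$ it is at most
$\lambda(\tau)/\sqrt\tau+o(1)$. Propositions~\ref{prop:barrier}
and~\ref{prop:converse} give the three blindness statements.

For tracking we exhibit kernels with $\limsup\mathcal N(k)<1$ and with
$\Delta\Lambda(k)$ bounded below by a constant greater than one, with probability
tending to one. Proposition~\ref{prop:kernel} then applies conditionally on the
path. Below, $\varepsilon>0$ is small.

For flat windows, choose $\tau$ with $\Delta\lambda(\tau)>\sqrt\tau$ and take
$h=(1-\varepsilon)/\sqrt\tau$.

For general windows, choose $\tau$ and a continuous $g$ on $[0,\tau]$ with
$\|g\|_{4/3}=1$ and $\Delta Q(g)>1$. Take
$h=(1-\varepsilon)|g|^{2/3}+\varepsilon'$, with $\varepsilon'>0$ so small that
$\|h\|_2<1$. The choice $\varphi\propto g/\sqrt h$ in \eqref{eq:rank-one} gives
$\Lambda(k^h)\ge(1-\varepsilon)Q(g)-o_p(1)$.

For all estimators, let $\lambda_2(\tau)$ be the norm of the integral operator with
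kernel $\rho(u-u')^2$ on $L^2[0,\tau]$. A constant test function gives
$\lambda_2(\tau)\ge\int(1-|u|/\tau)_+\rho(u)^2du$, which increases to
$\Gamma_{\all}$. Choose $\tau$ with $\Delta^2\lambda_2(\tau)>1$ and take
$k_{ts}=b\rho_{ts}$ with $b=(1-\varepsilon)\lambda_2(\tau)^{-1/2}$. Then
$\mathcal N(k)\to(1-\varepsilon)^2$ and
$\Lambda(k)\to_p(1-\varepsilon)\lambda_2(\tau)^{1/2}$.
\end{proof}

Speeding up the motion by a factor $\omega$ replaces $\rho(u)$ by $\rho(\omega u)$
and divides each $\Gamma$ by $\omega$. Ratios of the three quantities are
therefore ratios of critical speeds. To compare them, put $\tilde g(u)=g(-u)$ and
\[
  C_0=\sup\bigl\{\|g*\tilde g\|_2^2:\ g\in L^2[0,1],\ \|g\|_2=1\bigr\}.
\]
This is the extremal constant of \citet{Garsia1969}, whose numerical value is
$C_0\approx0.687$. The proofs use only its definition.

\begin{theorem}[Sharp price of a window]
\label{thm:price}
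\leavevmode
\begin{enumerate}[(i)]
  \item \textbf{(Any weights.)} Every stationary motion satisfies
  $\Gamma_{\win}\le\frac{4}{3\sqrt3}\,\Gamma_{\all}$. Equality holds for
  $\rho(u)=e^{-u^2/2}$.
  \item \textbf{(Equal weights.)} Every stationary motion satisfies
  $\Gamma_{\fl}\le C_0\,\Gamma_{\all}$, and $C_0$ cannot be lowered.
  \item \textbf{(Long memory.)} For $\rho(u)=(1+u^2)^{-1/4}$ we have
  $\Gamma_{\all}=\infty$ and $\Gamma_{\win}<\infty$. Tracking is then possible for
  every $\Delta>0$, but window estimators are blind for
  $\Delta<\Gamma_{\win}^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Cauchy--Schwarz,
\begin{equation}
  Q(g)^2=\langle\rho,g*\tilde g\rangle^2\le\Gamma_{\all}\,\|g*\tilde g\|_2^2 .
  \label{eq:cs}
\end{equation}

(i) The sharp Young inequality on $\R$ \citep{Beckner1975,BrascampLieb1976} states
that $\|f*g\|_2\le2\cdot3^{-3/4}\|f\|_{4/3}\|g\|_{4/3}$. With \eqref{eq:cs} it
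gives the bound. For $\rho(u)=e^{-u^2/2}$ and $g(u)=e^{-u^2}$ we have
$Q(g)=\pi/\sqrt2$, $\|g\|_{4/3}^4=(3\pi/4)^{3/2}$, and $\Gamma_{\all}=\sqrt\pi$.
Thus $Q(g)^2/\|g\|_{4/3}^4=4\Gamma_{\all}/(3\sqrt3)$, and truncations of $g$
approach this value.

(ii) By rescaling, a unit vector $g\in L^2[0,\tau]$ has
$\|g*\tilde g\|_2^2\le C_0\tau$, so \eqref{eq:cs} gives the bound. Conversely, let
$g$ be a smooth unit vector supported in $[0,1]$. Then $\rho=g*\tilde g$ is a
smooth autocorrelation, and
$\Gamma_{\fl}\ge Q(g)^2=\|g*\tilde g\|_2^2\,\Gamma_{\all}$. Such $g$ approach the
supremum $C_0$.

(iii) This $\rho$ is a smooth scale mixture of Gaussian functions, hence an
autocorrelation, and $\rho^2$ is not integrable. Since $0<\rho(u)\le|u|^{-1/2}$,
the Hardy--Littlewood--Sobolev inequality
$\iint|u-u'|^{-1/2}|g(u)g(u')|\le C\|g\|_{4/3}^2$
\citep[Theorem~4.3]{LiebLoss2001} gives $\Gamma_{\win}<\infty$.
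\end{proof}

\section{Worst-case speed limits}
\label{sec:speed}

We now assume nothing about the path beyond a bound on its latent movement. Set
\begin{equation}
  \omega_{\fl}=\Delta^2\max_{0<\alpha\le\pi}\frac{(\alpha+\sin\alpha)^2}{4\alpha}
  \approx1.069\,\Delta^2,\qquad
  \omega_{\all}=\frac{6\pi}{5\sqrt5}\,\Delta^2\approx1.686\,\Delta^2 .
  \label{eq:speeds}
\end{equation}

\begin{theorem}[Speed limits]
\label{thm:speed}
Assume model \eqref{eq:model} with paths in $\mathcal P(\omega)$.
\begin{enumerate}[(i)]
  \item \textbf{(Flat windows.)} Flat-window estimators track if
  $\omega<\omega_{\fl}$ and are blind if $\omega>\omega_{\fl}$. In the second case
  the two-window estimators of Corollary~\ref{cor:two} are blind as well.
  \item \textbf{(Weighted windows.)} Window estimators track if
  $\omega<\frac{3\pi}8\Delta^2\approx1.178\,\Delta^2$ and are blind if
  $\omega>\frac4{3\sqrt3}\omega_{\all}\approx1.298\,\Delta^2$.
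  \item \textbf{(All estimators.)} If $\omega<\omega_{\all}$, a polynomial-time
  estimator tracks and has nonvanishing overlap at the latest date. If
  $\omega>\omega_{\all}$, all estimators are blind.
\end{enumerate}
\end{theorem}

The maximum in \eqref{eq:speeds} occurs at $\alpha\approx1.803$. The flat window
that tolerates the smallest eigengap therefore has length
$M\approx1.803\,N/\omega$, over which the eigenspace can turn by about
$103^\circ$.

The least favorable motion in (iii) has the parabolic spectral density of
\citet{Epanechnikov1969},
\[
  p_\omega(\xi)=\frac3{4a}\Bigl(1-\frac{\xi^2}{a^2}\Bigr)_+,\quad a=\sqrt5\,\omega,
  \qquad \rho_\omega(u)=\int e^{i\xi u}p_\omega(\xi)\,d\xi .
\]
Its second moment is $\omega^2$, and
\begin{equation}
  \int\rho_\omega^2=2\pi\int p_\omega^2=\frac{6\pi}{5\sqrt5\,\omega}.
  \label{eq:epan}
\end{equation}
The kernel matched to this motion works on every path of the class, a saddle-point
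structure like that of \citet{Pinsker1980}.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
\emph{Blindness.} In each part fix $\omega_1$ strictly between the stated limit
and $\omega$. Consider a stationary motion whose spectral measure has compact
support and second moment $\omega_1^2$. By Lemma~\ref{lem:paths} it lies in
$\mathcal P(\omega)$ with probability tending to one. If $\mathcal O\to0$ under
this motion, then the infimum of $\mathcal O$ over $\mathcal P(\omega)$ tends to
zero. For (ii) and (iii), take $\rho_{\omega_1}$ and use \eqref{eq:epan} with
Theorems~\ref{thm:thresholds} and~\ref{thm:price}(i).

For (i) the motion depends on the window length. By \eqref{eq:rank-one},
Proposition~\ref{prop:barrier}, and Corollary~\ref{cor:two}, we need
$\Delta^2\lambda(\tau)^2/\tau<1$. Put $\alpha=\omega_1\tau$. If $\alpha\le\pi$, take
$\rho(u)=\cos(\omega_1u)$. Its operator on $L^2[0,\tau]$ has nonzero eigenvalues
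$(\alpha\pm\sin\alpha)/(2\omega_1)$, so
$\Delta^2\lambda(\tau)^2/\tau\le\omega_{\fl}/\omega_1<1$. If $\alpha>\pi$, take the
uniform spectral density on $[-\sqrt3\,\omega_1,\sqrt3\,\omega_1]$. Parseval's
identity gives $\lambda(\tau)\le\pi/(\sqrt3\,\omega_1)$, so
\[
  \frac{\Delta^2\lambda(\tau)^2}{\tau}\le\frac{\pi^2\Delta^2}{3\alpha\omega_1}
  <\frac{\pi\Delta^2}{3\omega_1}<1 .
\]
The last step uses $\pi/3<1.05<(2+\sin2)^2/8\le\omega_{\fl}/\Delta^2$.

\emph{Reduction to a curve.} Fix a path in $\mathcal P(\omega)$; all error terms
below are uniform over the class. Choose the frames successively so that
$V_{t-1}^\top V_t$ is symmetric positive semidefinite. If $\vartheta_j$ are the
principal angles between consecutive subspaces, then
$\|V_t-V_{t-1}\|_F^2=2\sum_j(1-\cos\vartheta_j)$ and
$D_{K,t}^2=2\sum_j\sin^2\vartheta_j$. Hence $\gamma_t=V_t/\sqrt K$ is a unit vector
for the Frobenius inner product, with
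$\|\gamma_t-\gamma_{t-1}\|_F\le(\omega+o(1))/N$. Averaging the Rayleigh quotients of
the $K$ vectors $\varphi\otimes e_j$ in \eqref{eq:levels} gives
\begin{equation}
  \Lambda(k)\ge
  \frac{\sum_{t,s}k_{ts}\varphi_t\varphi_s\langle\gamma_t,\gamma_s\rangle}
  {N\sum_t\varphi_t^2}.
  \label{eq:curve}
\end{equation}

\emph{Tracking by windows.} Let $\tau=\alpha/\omega$ with $\alpha\le\pi$. The
triangle inequality on the sphere gives
$\langle\gamma_t,\gamma_s\rangle\ge\cos(\omega(t-s)/N)-o(1)$. Put
$\chi(u)=\cos(\omega(u-\tau/2))$, which is nonnegative on $[0,\tau]$. For positive
continuous $h$, take $\varphi=\sqrt h\,\chi$ in \eqref{eq:curve}. Expanding the
cosine of a difference and dropping the nonnegative sine term gives
\[
  \Lambda(k^h)\ge\int_0^\tau h\chi^2-o(1).
\]
For $h=(1-\varepsilon)/\sqrt\tau$, the square of this integral is
$(1-\varepsilon)^2(\alpha+\sin\alpha)^2/(4\alpha\omega)$. For $\alpha=\pi$, the
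supremum of its square over positive continuous $h$ with $\|h\|_2<1$ is
$\int\chi^4=3\pi/(8\omega)$. Proposition~\ref{prop:kernel} gives tracking in (i)
and (ii).

\emph{Tracking by the matched kernel.} Take $k_{ts}=b\rho_\omega((t-s)/N)$ with
$b=(1-\varepsilon)(\int\rho_\omega^2)^{-1/2}$. Row sums give
$\mathcal N(k)\le(1-\varepsilon)^2+o(1)$. Interpolate $\gamma$ linearly in $u=t/N$,
extending it constantly at the ends. Let
$\varphi(u)=\sqrt{2/\tau}\sin(\pi u/\tau)$, and put $F=\varphi\gamma$ on $[0,\tau]$
and $F=0$ elsewhere. Then $\|F\|_2=1+o(1)$ and
$\|\dot F\|_2\le\omega+\pi/\tau+o(1)$. With $\widehat F(\xi)=\int e^{i\xi u}F(u)du$,
inequality \eqref{eq:curve} and Parseval's identity give
\begin{align*}
  \Lambda(k)/b+o(1)&\ge\int p_\omega(\xi)\|\widehat F(\xi)\|_F^2\,d\xi
  \ge\frac3{4a}\int_\R\Bigl(1-\frac{\xi^2}{a^2}\Bigr)\|\widehat F(\xi)\|_F^2\,d\xi\\
  &\ge\frac{3\pi}{2a}\Bigl(1-\frac{(\omega+\pi/\tau)^2}{5\omega^2}\Bigr)-o(1).
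\end{align*}
As $\tau\to\infty$ the main term tends to $6\pi/(5a)=\int\rho_\omega^2$. The
resulting lower bound on $\Delta\Lambda(k)$ tends to
$(1-\varepsilon)\sqrt{\omega_{\all}/\omega}$, which exceeds one for small
$\varepsilon$. Fix a large $\tau$ and apply Proposition~\ref{prop:latest}. By
equicontinuity, overlap at the latest date implies tracking.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In the model studied here, the room for improving a rolling projector lies in
three places. Processing the flat covariance matrix differently, by shrinkage or
otherwise, gains nothing in critical speed. Changing the weights gains between
about $10\%$ and $21\%$. Replacing the window by a kernel of higher rank gains
about $58\%$, and nothing gains more. Between $\omega_{\fl}$ and $\omega_{\all}$
there are paths on which the flat-window projector has asymptotically the maximal
error $\sqrt{2K}$, although the data still carry information about the current
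eigenspace. On those paths no sharper perturbation bound can help that projector.

\paragraph{Limitations and open problems.}
The worst-case limit for weighted windows is only bracketed, in
Theorem~\ref{thm:speed}(ii). The results locate the onset of nonzero overlap; they
do not give its optimal value or treat the critical cases. They assume Gaussian
returns, a known zero mean, known noise variance, equal spikes, and $M\asymp N$.
The window barrier does not cover data-dependent weights or the joint use of
several windows beyond Corollary~\ref{cor:two}. All statements are asymptotic, and
we have not measured the gains at the dimensions of actual return panels.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection[The window barrier]{The window barrier (Proposition~\ref{prop:barrier})}
\label{app:barrier}

We reduce arbitrary estimators to eigenspaces of $S$ and then show that no
eigenspace helps.

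\emph{Symmetry.} Let $\Pi_\lambda$ be the spectral projectors of $S$ and
$n_\lambda$ their ranks. Given the path and data, let $U$ be uniform on the group
of orthogonal matrices commuting with $S$. Let $O$ be an independent uniform
orthogonal matrix. Then $OU$ is also uniform and independent of $(S,P_t)$. By
invariance, $(S,P_t)$ has the law of $(OSO^\top,OUP_tU^\top O^\top)$. The average
of $UP_tU^\top$ over $U$ is
$\sum_\lambda n_\lambda^{-1}\tr(\Pi_\lambda P_t)\Pi_\lambda$. Hence every window
estimator satisfies
\[
  \E\tr(\widehat PP_t)\le K\,\E\max_\lambda\frac{\tr(\Pi_\lambda P_t)}{n_\lambda}.
\]
After conditioning on the path, it suffices to prove
\begin{equation}
  \max_\lambda\|\Pi_\lambda v\|^2/n_\lambda\to_p0
  \label{eq:goal}
\end{equation}
for any sequence of deterministic paths obeying \eqref{eq:subcritical} and any
deterministic unit vectors $v$. Let
$\mu_v=\sum_\lambda\|\Pi_\lambda v\|^2\delta_\lambda$.

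\emph{The bulk.} Fix $\zeta=E+i\eta$ with $\eta>0$, and put $G=(\zeta-S)^{-1}$ and
$W=\mathrm{diag}(w_t)$. Since $\|X\|_F$ and $\|Z\|_{\op}$ are $O_p(\sqrt N)$, we
have $\|S\|_{\op}=O_p(1)$ and $\|S-ZWZ^\top/N\|_F=O_p(1)$. The two matrices thus
have the same limiting spectral distribution $\mu$. By
\citet{SilversteinBai1995}, $N^{-1}\tr G\to_pm=\int(\zeta-\lambda)^{-1}\mu(d\lambda)$,
where
\begin{equation}
  \zeta=\frac1m+\tau\int\frac{w}{1-wm}\,\nu(dw).
  \label{eq:mp}
\end{equation}
Taking imaginary parts and using $\Im m<0$ gives
$\tau\int|wm/(1-wm)|^2\nu(dw)<1$. So the complex numbers $h_t=w_tm/(1-w_tm)$
satisfy $N^{-1}\sum_t|h_t|^2\le1$ for large $N$. They are constant in $t$ for a
flat window. By Cauchy--Schwarz and \eqref{eq:subcritical},
\begin{equation}
  \Bigl\|\frac\Delta N\sum_th_tP_t\Bigr\|_{\op}
  \le\Bigl\|\frac\Delta N\sum_t|h_t|P_t\Bigr\|_{\op}\le\kappa .
  \label{eq:contract}
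\end{equation}

We also need the atoms of $\mu$. As $\eta\downarrow0$ we have
$i\eta m\to\mu(\{E\})$. If this limit is positive, then $|\Im m|\to\infty$. Since
$|w/(1-wm)|\le1/|\Im m|$, equation \eqref{eq:mp} forces $E=0$. In that case
$|m|/|\Im m|\to1$. Multiplying \eqref{eq:mp} by $m$ and using dominated
convergence gives $\mu(\{0\})=1-\tau$. Thus $\mu$ has no atom, except possibly at
zero when $\tau<1$.

\emph{The resolvent in a fixed direction.} Return to fixed $\zeta$, and let $G_t$
be the resolvent with observation $t$ removed. The Sherman--Morrison formula gives
\[
  G-G_t=\frac{w_t\beta_t}NG_tr_tr_t^\top G_t,\qquad
  r_t^\top G=\beta_tr_t^\top G_t,
\]
where $\beta_t=(1-w_tr_t^\top G_tr_t/N)^{-1}=1+w_tr_t^\top Gr_t/N$. The second
expression shows that $\beta_t$ is bounded in every $L^p$. Given $G_t$, the form
$r_t^\top G_tr_t/N$ has variance $O(1/N)$ and mean
$N^{-1}\tr(\Sigma_tG_t)=N^{-1}\tr G+O(1/N)$. Hence
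$\beta_t-(1-w_tm)^{-1}\to0$ in $L^2$, uniformly in $t$.

For deterministic unit vectors $y,y'\in\mathbb C^N$, the variables $y^*r_t$,
$y^*G_tr_t$, and $r_t^\top G_ty'$ are bounded in every $L^p$. In particular
$y^*(G-G_t)y'=O(1/N)$ in $L^2$. Taking expectations in
$\zeta G=I+N^{-1}\sum_tw_t\beta_tr_tr_t^\top G_t$ therefore gives, in operator
norm,
\[
  \zeta\,\E G=I+\frac1N\sum_t\frac{w_t}{1-w_tm}\,\Sigma_t\,\E G+o(1).
\]
By \eqref{eq:mp} this reads $(I-\Delta N^{-1}\sum_th_tP_t)\,\E G=mI+o(1)$. With
\eqref{eq:contract} we obtain $\|\E G\|_{\op}\le|m|/(1-\kappa)+o(1)$. The
Efron--Stein inequality gives
$\mathrm{Var}(v^\top Gv)\le\sum_t\E|v^\top(G-G_t)v|^2=O(1/N)$. Therefore
\[
  \mu_v([E-\eta,E+\eta])\le2\eta\,|v^\top Gv|
  \le\frac{2\eta\,|m(E+i\eta)|}{1-\kappa}+o_p(1).
\]
If $E$ is not an atom of $\mu$, the main term tends to zero with $\eta$. A finite
cover shows that $\max_{\lambda\in J}\mu_v(\{\lambda\})\to_p0$ for every compact $J$
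free of atoms of $\mu$. This proves \eqref{eq:goal} when $\tau\ge1$.

\emph{Small eigenvalues when $\tau<1$.} The eigenvalue zero contributes at most
$1/(N-M)$ to \eqref{eq:goal}. It remains to bound $\mu_v((0,\eta])$. The
projection of $v$ onto the span of the data is $\sum_tc_tr_t$ with
$c_t=v^\top\tilde r_t/\|\tilde r_t\|^2$, where $\tilde r_t$ is the component of $r_t$
orthogonal to the other returns. Given those returns, $\tilde r_t$ is Gaussian on a
space of dimension $N-M+1$, with covariance between $I$ and $(1+\Delta)I$. Hence
$\E c_t^2\le C/N^2$.

Split the sum according to whether $w_t<\varepsilon$. The part with small weights
has squared norm at most $\|R\|_{\op}^2\sum_{w_t<\varepsilon}c_t^2$, and
$\|R\|_{\op}^2\le CN$ with probability tending to one. The other part is $Ay$,
where $A=RW^{1/2}/\sqrt N$ and $\E\|y\|^2\le C/\varepsilon$. Since $S=AA^\top$, we
have $\|\mathbf 1_{(0,\eta]}(S)A\|_{\op}^2\le\eta$. It follows that
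\[
  \limsup_N\E\,\mu_v((0,\eta])\le C\nu([0,\varepsilon])+C\eta/\varepsilon .
\]
Let $\eta\to0$ and then $\varepsilon\to0$. This completes the proof of
\eqref{eq:goal}. \qed

\subsection[Recovery by a kernel]{Recovery by a kernel (Proposition~\ref{prop:kernel})}
\label{app:kernel}

Let $Y_0$ be the matrix $Y$ built from $z_t$ in place of $r_t$. We show that
$\|Y_0\|_{\op}$ stays below one while $\|Y\|_{\op}$ reaches one.

We use Corollary~2.3 of \citet{Bandeira2024}. Let $H=A_0+\sum_jg_jA_j$ be a
symmetric $n\times n$ matrix, with independent standard normal $g_j$. Let
$H_{\mathrm{free}}=A_0\otimes1+\sum_jA_j\otimes s_j$ for a free semicircular family
$(s_j)$. Put $\sigma^2=\|\sum_jA_j^2\|_{\op}$, and let $v^2$ be the operator norm
of the covariance matrix of the entries of $H$. Then, for a universal $C$ and all
$q\ge0$,
\begin{equation}
  \Prob\bigl(|\lambda_{\max}(H)-\lambda_{\max}(H_{\mathrm{free}})|
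  >C\sqrt{v\sigma}\,(\log n)^{3/4}+Cvq\bigr)\le e^{-q^2}.
  \label{eq:free}
\end{equation}

\emph{Linearization.} Condition on $X$. On $(\R^d\otimes\R^N)\oplus\R^M$, let
$u_{it}=\psi_t\otimes e_i$ belong to the first summand and let $e_t$ be the basis
of the second. Define
\[
  A_{it}=N^{-1/2}(u_{it}e_t^\top+e_tu_{it}^\top),\qquad
  \mathcal E=\sum_{i,t}x_{it}A_{it},\qquad
  \mathcal Z=\sum_{i,t}z_{it}A_{it},
\]
and $\mathcal S(T)=\sum_{i,t}A_{it}TA_{it}$. Direct multiplication gives
\begin{equation}
  \mathcal S\bigl((T\otimes I)\oplus\mathrm{diag}(q_t)\bigr)
  =\Bigl(\frac1N\sum_tq_t\psi_t\psi_t^\top\otimes I\Bigr)
  \oplus\mathrm{diag}(\psi_t^\top T\psi_t).
  \label{eq:S}
\end{equation}
Thus $\mathcal D=I+\mathcal S(I)=(\Psi\otimes I)\oplus\mathrm{diag}(1+k_{tt})$
satisfies $I\preceq\mathcal D\preceq CI$, and
\[
  \|Y\|_{\op}=\lambda_{\max}\bigl(\mathcal D^{-1/2}(\mathcal E+\mathcal Z)\mathcal D^{-1/2}\bigr),
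  \qquad
  \|Y_0\|_{\op}=\lambda_{\max}\bigl(\mathcal D^{-1/2}\mathcal Z\mathcal D^{-1/2}\bigr).
\]
The $A_{it}$ are orthogonal in the Frobenius inner product, with
$\|A_{it}\|_F^2=2k_{tt}/N$. So $v^2=O(1/N)$, $\sigma=O(1)$, and $n\le(N+1)M$. The
error in \eqref{eq:free} is $o_p(1)$ for both $\mathcal Z-\mathcal D$ and
$\mathcal E+\mathcal Z-\mathcal D$.

\emph{Noise.} As in \citet{Lehner1999}, realize $s_{it}=\ell_{it}+\ell_{it}^*$ by
creation operators on the full Fock space. They satisfy
$\ell_j^*\ell_{j'}=\delta_{jj'}$ and $\ell_j^*\Omega=0$, where $\Omega$ is the
vacuum vector. The operator $\ell=\sum_{i,t}A_{it}\otimes\ell_{it}$ obeys
$\ell^*(T\otimes1)\ell=\mathcal S(T)\otimes1$. Hence
\begin{equation}
  \mathcal D\otimes1-\mathcal Z_{\mathrm{free}}=(1-\ell)^*(1-\ell),
  \qquad \|\ell^j\|^2=\|\mathcal S^j(I)\|_{\op}.
  \label{eq:factor}
\end{equation}
By \eqref{eq:S}, $\mathcal S$ exchanges the two summands, and $\mathcal S^2$ acts on
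the vector $q$ by the matrix $J=(k_{ts}^2/N)$. Its entries are $O(1/N)$ and its
norm is at most $\kappa$, so
\[
  \|J^jq\|_\infty\le CN^{-1/2}\|J^{j-1}q\|_2\le C\kappa^{j-1}\|q\|_\infty .
\]
Thus $\|\ell^j\|$ decays geometrically, uniformly in $N$, and
$\|(1-\ell)^{-1}\|\le C$. By \eqref{eq:factor} and \eqref{eq:free},
$\mathcal Z\preceq\mathcal D-cI$ with probability tending to one. On this event
$\|Y_0\|_{\op}\le1-2c_1$ for a constant $c_1>0$.

\emph{Signal.} Lemma~\ref{lem:signal} gives
$\|\mathcal E\|_{\op}^2=\|(k_{ts}x_t^\top x_s/N)\|_{\op}\ge1-o_p(1)$. The spectrum
of $\mathcal E$ is symmetric, so some unit vector $y$ has
$y^\top\mathcal Ey=\|\mathcal E\|_{\op}$. Let $\phi=(1-\ell)^{-1}(y\otimes\Omega)$.
Then $\phi=y\otimes\Omega+\ell\phi$, and $\ell\phi$ is orthogonal to every vector
$y'\otimes\Omega$. Hence $1\le\|\phi\|\le C$ and
\[
  \langle\phi,(\mathcal E\otimes1)\phi\rangle
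  =\|\mathcal E\|_{\op}+\langle\phi,(\mathcal S(\mathcal E)\otimes1)\phi\rangle .
\]
Since $A_{it}\mathcal EA_{it}=N^{-1}k_{tt}x_{it}A_{it}$, we have
$\|\mathcal S(\mathcal E)\|_{\op}\le C\|\mathcal E\|_{\op}/N$. By
\eqref{eq:factor},
\[
  \bigl\langle\phi,\bigl((\mathcal E-\mathcal D)\otimes1+\mathcal Z_{\mathrm{free}}\bigr)\phi\bigr\rangle
  \ge(1-C/N)\|\mathcal E\|_{\op}-1\ge-o_p(1).
\]
Now \eqref{eq:free} gives
$\lambda_{\max}(\mathcal E+\mathcal Z-\mathcal D)\ge-o_p(1)$, and so
$\|Y\|_{\op}\ge1-o_p(1)$.

\emph{Overlap.} Let $\xi$ be the singular vector in step~3. With probability
tending to one, $\|(Y-Y_0)^\top\xi\|\ge\|Y\|_{\op}-\|Y_0\|_{\op}\ge c_1$. Then
\[
  c_1^2\le\sum_t\frac{(x_t^\top\Xi\Psi^{-1/2}\psi_t)^2}{N(1+k_{tt})}
  \le\frac1N\sum_t\|x_t\|^2\|P_t\Xi\|_F^2 .
\]
Also $N^{-1}\sum_t\|x_t\|^4\le C$ with probability tending to one. Since
$\|P_t\Xi\|_F\le1$, Cauchy--Schwarz gives $M^{-1}\sum_t\|P_t\Xi\|_F^2\ge c$.
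Finally, step~4 ensures $\E[\tr(\widehat PP_t)\mid\Xi]\ge\|P_t\Xi\|_F^2$. \qed

\subsection[Recovery at the latest date]{Recovery at the latest date (Proposition~\ref{prop:latest})}
\label{app:latest}

Draw independent $z_t'\sim N(0,I)$ and form
\[
  r_t^{(1)}=\sqrt{1-\varepsilon}\,r_t+\sqrt\varepsilon\,z_t',\qquad
  r_t^{(2)}=\sqrt\varepsilon\,r_t-\sqrt{1-\varepsilon}\,z_t' .
\]
Their noise parts are independent and standard normal. The first sample follows
\eqref{eq:model} with gap $(1-\varepsilon)\Delta$. For small $\varepsilon$,
Proposition~\ref{prop:kernel} applied to it yields $\Xi$ and a constant
$\delta\in(0,1/8]$ such that $\max_t\|P_t\Xi\|_F\ge4\delta$ with probability
tending to one.

Take a fixed number of nearly equally spaced dates $1=t_0<\dots<t_J=M$, so close
that $P_t$ varies by at most $\delta/2$ in operator norm on each
$[t_{j-1},t_j]$. Under stationary motion this holds with probability tending to
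one, by Lemma~\ref{lem:paths}. Let $T_j$ and $\widehat T_j$ be the averages of
$x_tx_t^\top/\Delta$ and of $(r_t^{(2)}r_t^{(2)\top}-I)/(\varepsilon\Delta)$ over
$(t_{j-1},t_j]$. With probability tending to one the following also hold:
each $T_j$ is within $\delta$ of both $P_{t_{j-1}}$ and $P_{t_j}$, by the variance
bound in Lemma~\ref{lem:signal}; $\|X\|_F^2\le CN$; and
$\|P_{t_i}\Xi\|_F\ge3\delta$ for some $i<J$. Work on this event.

Suppose a matrix $A$ has $\|P_{t_{j-1}}A\|_F\ge3\delta\|A\|_F$, and put
$A'=T_jA$. Then $\|A'\|_F\ge2\delta\|A\|_F$ and
$\|(I-P_{t_j})A'\|_F\le\delta\|A\|_F$. Hence
$\|P_{t_j}A'\|_F\ge\|A'\|_F/2\ge3\delta\|A'\|_F$. By induction,
\[
  \|P_MT_J\cdots T_{i+1}\Xi\|_F\ge(2\delta)^J/2 .
\]
Condition on the path, $X$, and the first sample. The $\widehat T_j$ are then
independent, with means $T_j$ and $\E\|\widehat T_j\|_{\op}^2\le C$. For
$\Xi_i=\widehat T_J\cdots\widehat T_{i+1}\Xi$, Cauchy--Schwarz gives
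\[
  \E\frac{\|P_M\Xi_i\|_F^2}{\|\Xi_i\|_F^2}
  \ge\frac{\|P_M\E\Xi_i\|_F^2}{\E\|\Xi_i\|_F^2}\ge c .
\]
The modified estimator draws $i$ uniformly from $\{0,\dots,J-1\}$ and applies
step~4 to $\Xi_i$. Its overlap at date $M$ is at least $c/J-o(1)$. \qed

\subsection[The barrier for all estimators]{The barrier for all estimators (Proposition~\ref{prop:converse})}
\label{app:converse}

Let $(B',X')$ be a conditionally independent draw from the posterior given $R$,
with path $(P_t')$. Any estimator satisfies
\[
  \bigl(\E\tr(\widehat PP_t)\bigr)^2\le K\,\E\bigl\|\E[P_t\mid R]\bigr\|_F^2
  =K\,\E\tr(P_tP_t').
\]
It therefore suffices to show $N^{-1}\sum_t\tr(P_tP_t')\to_p0$.

Let $L$ be the likelihood ratio of the marginal law of $R$ against pure noise, so
that $\Prob(L\le\eta)\le\eta$. Write $\E^\otimes$ for expectation when $(B',X')$ is
instead an independent draw from the prior. The posterior has density
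$L^{-1}\exp(\langle R,X'\rangle-\|X'\|_F^2/2)$ with respect to the prior. Bounding
$L^{-1}$ on $\{L>\eta\}$ and integrating over $Z$ gives, for any event $A$
determined by $(B,X,B')$,
\begin{equation}
  \Prob(A)\le\eta+\eta^{-1}\E^\otimes\bigl[\mathbf 1_Ae^{\langle X,X'\rangle}\bigr]
  =\eta+\eta^{-1}\E^\otimes\bigl[\mathbf 1_Ae^{U/2}\bigr],
  \qquad U=\Delta\sum_tx_t^\top P_t'x_t .
  \label{eq:replica}
\end{equation}
The equality integrates out the factors $f_t'$.

Choose $p>1$ with $\Delta^2\int\rho^2<p^{-3}$, and let
$H=(\Delta\rho_{ts}x_t^\top x_s/N)$, a positive semidefinite matrix.
Lemmas~\ref{lem:signal} and~\ref{lem:paths} and a row-sum bound give
$\|H\|_{\op}\le\Delta^2\int\rho^2+o_p(1)$. Let $\mathcal G$ be the event that
$\|H\|_{\op}\le p^{-3}$, that $\tr H\le C$, and that
$B'^\top B'\succeq(N/p)I$ at all dates. Since $B'$ has the same marginal law as
$B$, we have $\Prob(\mathcal G)\to1$.

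On $\mathcal G$ we have $U\le p\sum_{j\le K}\|y_j\|^2$, where $y_j\in\R^M$ has
entries $\sqrt{\Delta/N}\,x_t^\top B'(t/N)e_j$. Under $\E^\otimes$, given $(B,X)$,
the $y_j$ are independent $N(0,H)$ vectors. When $H$ meets the two bounds in
$\mathcal G$, the conditional expectation of $\exp(p^2\sum_j\|y_j\|^2/2)$ is
\[
  \det(I-p^2H)^{-K/2}\le\exp\Bigl(\frac{Kp^2\tr H}{2(1-1/p)}\Bigr)\le C .
\]
Thus $\E^\otimes[\mathbf 1_{\mathcal G}e^{pU/2}]\le C$. Apply \eqref{eq:replica} to
$A=\mathcal G\cap\{U>\sqrt N\}$ with $\eta=1/N$. This gives
$\Prob(A)\le1/N+CNe^{-(p-1)\sqrt N/2}$, so $U/N\to_p0$.

It remains to replace $x_tx_t^\top$ in $U$ by $\Delta P_t$. Put
$E_t=x_tx_t^\top-\Delta P_t$ and split the dates into a fixed number of nearly
equal consecutive blocks $I$. Let $\delta$ be the largest Frobenius oscillation of
$P_t'$ within a block. Then
\[
  \Bigl|\frac1N\sum_t\tr(E_tP_t')\Bigr|
  \le\sqrt K\sum_I\Bigl\|\frac1N\sum_{t\in I}E_t\Bigr\|_F
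  +\frac\delta N\sum_t\|E_t\|_F .
\]
The first term is $O_p(N^{-1/2})$, and $N^{-1}\sum_t\|E_t\|_F=O_p(1)$. By
Lemma~\ref{lem:paths}, enough blocks make $\delta$ as small as we wish with
probability tending to one. Hence
$\Delta^2N^{-1}\sum_t\tr(P_tP_t')=U/N+o_p(1)\to_p0$. \qed

\end{document}
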